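\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\title{Kernel \textit{k}-Means, By No Means: The Worst-Case Price of Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
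Kernel power $k$-means seeks to avoid poor local minima by replacing the minimum in the $k$-means loss with a power mean, whose power is lowered from $s_0$ toward $-\infty$. Its global minimizers are known to be consistent. In this paper, we determine the worst-case quality of its iterates. The descent property bounds the price of smoothing by a factor $k^{1/|s_0|}$, and we prove that this factor can be lost permanently under every schedule. It is lost in full from the global minimizer of the first smoothed objective, and up to an absolute constant from the $k$-means optimum itself. Our main result concerns $k$-means++ seeding. We construct data on which, with high probability, the seeds are within $4/3$ of optimal, yet every partition from the third iteration on is $k^{1/|s_0|}/\mathrm{polylog}(k)$ times worse than optimal. The only condition on the schedule is $|s_2|\le1.15|s_0|$. At the default $s_0=-1$, annealing thus changes the approximation ratio of $k$-means++ from $\Theta(\log k)$ to $k$, up to logarithmic factors. All examples can be realized with the Gaussian kernel.
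\end{abstract}

\section{Introduction}\label{sec:intro}
Center-based clustering summarizes a dataset by $k$ centroids $\bTheta=\{\btheta_1,\dots,\btheta_k\}$. For points $\bx$ with multiplicities $m_{\bx}$ in a Hilbert space $\Hi$, such as the feature space of a kernel, the $k$-means loss is
\begin{equation}\label{obj}
f_{-\infty}(\bTheta)=\sum_{\bx}m_{\bx}\min_{1\le j\le k}\|\bx-\btheta_j\|^2,\qquad \OPT=\min_{\bTheta}f_{-\infty}(\bTheta).
\end{equation}
There are two common defenses against its local minima. The first is seeding: $k$-means++ \citep{arthur2007} has expected loss $O(\log k)\,\OPT$, a guarantee that Lloyd's iterations preserve. The second is annealing \citep{rose1998}. Power $k$-means \citep{xu2019} descends along smooth objectives $f_s$ as $s\to-\infty$, and \citet{paul2020} carry the method to feature spaces as kernel power $k$-means (KPK). They prove that the global minimizers of $f_s$ are strongly consistent. They also argue that the two defenses can be combined, support this with experiments, and ask how $s$ is best decreased.

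Later theory adds finite-sample rates, again for global minimizers \citep{paul2021,vellal2022}. Much less is known about the iterates. At a fixed power the method coincides with fuzzy $k$-means, whose objective is within a factor $k^{1/|s|}$ of \eqref{obj}. \citet{blomer2015} use this comparison, and observe that a badly initialized run can end arbitrarily far from optimal. For entropic annealing, \citet{felix2026} show that the iterates track Lloyd's at low temperature under a margin condition, and report experiments in which annealing improves on Lloyd's solution from $k$-means++ seeds. Closest in spirit to our work, \citet{assylbekov2026} shows that the rule for reviving centroids in a different method, e-means, can forfeit the $k$-means++ guarantee. We know of no earlier lower bound for power-mean annealing from a good initialization.

In this paper, we show that the elementary comparison between $f_{s_0}$ and $f_{-\infty}$ is essentially the only worst-case guarantee that KPK has. Table~\ref{tab} lists the results. They hold however slowly the power is lowered, so no choice of a slow schedule extends the consistency theorem from minimizers to iterates. They also show that annealing can undo seeding. To preserve the loss of every initialization up to a constant factor, it is necessary and sufficient to start at $|s_0|=\Omega(\log k)$.

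\begin{table}[ht]
\centering
\caption{Worst-case ratio between the loss of the partition returned by KPK and $\OPT$. The last two rows are in expectation, and $c>0$ depends only on $s_0$. The lower bounds are the contribution of this paper.}\label{tab}
\begin{tabular}{l l l l l}
\hline
Initialization & Schedules & Lower bound & Upper bound & \\
\hline
Minimizer of $f_{s_0}$ & all & $k^{1/|s_0|}$ & $k^{1/|s_0|}$ & Theorem~\ref{thm:smooth}\\
Minimizer of $f_{-\infty}$ & all & $k^{1/|s_0|}/3000$ & $k^{1/|s_0|}$ & Theorem~\ref{thm:opt}\\
$k$-means++ & all & $\frac12\ln k$ & $8(\ln k+2)k^{1/|s_0|}$ & Theorem~\ref{thm:log}\\
$k$-means++ & $|s_2|\le1.15|s_0|$ & $c\,k^{1/|s_0|}/(\ln k)^{10}$ & $8(\ln k+2)k^{1/|s_0|}$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

After an informal example and some background, Section~\ref{sec:clouds} develops the building blocks of our datasets. Section~\ref{sec:theory} treats runs that start from a global minimizer, and Section~\ref{sec:seeding} proves the main theorem on $k$-means++. Section~\ref{sec:discussion} discusses what remains open.

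\paragraph{Motivating Example}
Take $s=-1$. Let a cluster $A$ of radius $\rho=k^{-1/2}$ hold one centroid, and let a tight cluster $B$ of similar mass, at unit distance, hold the other $k-1$. The $k$-means loss charges a point of $A$ only $1/k$. The harmonic mean charges it about $k/(\rho^{-2}+k-1)\approx1/2$. The smoothed objective overprices $A$ by a factor of order $k$, so $A$ drags the centroids out of $B$. Ordinarily they would return as $s$ falls. If they land in a very small and heavy cluster, however, they may never leave it, although that cluster adds almost nothing to $\OPT$.

\subsection{Background}
\paragraph{The algorithm}
A dataset has more than $k$ distinct points, and we call $m_{\bx}$ the mass of $\bx$. Rational masses are multiplicities up to a common factor. For $s=-q\le-1$, write $d_j(\bx)=\|\bx-\btheta_j\|^2$ and $d_{\min}(\bx)=\min_jd_j(\bx)$, and let
\[
f_s(\bTheta)=\sum_{\bx}m_{\bx}\Big(\frac1k\sum_{j=1}^kd_j(\bx)^{s}\Big)^{1/s}.
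\]
After a common factor is cancelled from the weights, one KPK iteration is
\begin{equation}\label{update}
u_j(\bx)=\frac{d_j(\bx)^{-q}}{\sum_hd_h(\bx)^{-q}},\qquad w_j(\bx)=u_j(\bx)^{1+1/q},\qquad
\btheta_j^+=\frac{\sum_{\bx}m_{\bx}w_j(\bx)\,\bx}{\sum_{\bx}m_{\bx}w_j(\bx)}.
\end{equation}
If $\bx$ coincides with some centroids, $u(\bx)$ is uniform on them. We will often use
\begin{equation}\label{basic}
\frac1k\Big(\frac{d_{\min}}{d_j}\Big)^q\le u_j\le\Big(\frac{d_{\min}}{d_j}\Big)^q,\qquad
u_j^2\le w_j\le u_j\,\frac{d_{\min}}{d_j}\le\Big(\frac{d_{\min}}{d_j}\Big)^2 .
\end{equation}
A \emph{schedule} is any real sequence $-1\ge s_0\ge s_1\ge\cdots$, and we put $q_t=|s_t|$. The iterate $\bTheta^{(t+1)}$ is obtained from $\bTheta^{(t)}$ by \eqref{update} with $q=q_t$. The experiments of \citet{paul2020} start at $s_0=-1$ and multiply the power by $1.04$ after each five iterations. The output assigns every point to a nearest centroid. We write $\Lo(\bTheta)$ for the sum of squares of this partition about its own cluster means, so that $\OPT\le\Lo(\bTheta)\le f_{-\infty}(\bTheta)$.

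\paragraph{The descent property}
The power mean of $d_1,\dots,d_k$ is $k^{1/q}$ times the minimum of $\sum_ju_j^{1+1/q}d_j$ over probability vectors $u$, attained at the $u$ in \eqref{update}. This is the classical reformulation of fuzzy $k$-means \citep{bezdek1981,hathaway1995}. It shows that \eqref{update} is an alternating minimization and cannot increase $f_s$. Lowering $s$ cannot increase a power mean either. Hence, for every schedule and every $t$,
\begin{equation}\label{upper}
\Lo(\bTheta^{(t)})\le f_{-\infty}(\bTheta^{(t)})\le f_{s_t}(\bTheta^{(t)})\le f_{s_0}(\bTheta^{(0)})\le k^{1/q_0}f_{-\infty}(\bTheta^{(0)}).
\end{equation}

\paragraph{Seeding}
The $k$-means++ rule draws a first seed with probability proportional to $m_{\bx}$, and each later seed with probability proportional to $m_{\bx}d_{\min}(\bx)$. \citet{arthur2007} prove that the expected loss of the seeds is at most $8(\ln k+2)\OPT$; see \citet{kaplan2026} and \citet{reddy2026} for sharper constants. This result, \eqref{upper} and the inequality $\min f_{s_0}\le k^{1/q_0}\OPT$ give all the upper bounds in Table~\ref{tab}.

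\section{Hubs and Clouds}\label{sec:clouds}
Fuzzy centroids are known to collapse toward the mean of high-dimensional data \citep{winkler2011}. We use this effect locally, to obtain datasets on which \eqref{update} can be followed by hand.

Fix finitely many distinct \emph{sites} in $\Hi$, and let $N$ be a large integer. A \emph{hub} is a data point of mass $N$ placed at a site. A \emph{cloud} $C$ with site $\bz_C$, radius $\rho_C>0$ and mass $\mu_C>0$ consists of $N$ points $\bx=\bz_C+\rho_C\be_{\bx}$, each of mass $\mu_C/N$. The vectors $\be_{\bx}$, over all clouds, are orthonormal and orthogonal to the sites. We put $\cost(C)=\mu_C\rho_C^2$. Each mass $m_{\bx}$ may be multiplied by any factor in $[1-1/N,1+1/N]$, so in particular the masses can be taken rational. The number $N$ is always chosen last, and $o_N(1)$ denotes a term that vanishes as $N\to\infty$ with all other parameters fixed.

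Call $\bTheta$ \emph{$F$-bounded} if it lies in the convex hull of the data and $f_{-\infty}(\bTheta)\le F$. By \eqref{upper}, all our iterates will be $F$-bounded for some $F$ independent of $N$. For such a configuration,
\begin{equation}\label{hub}
\text{every hub has a centroid within distance }\sqrt{2F/N}=o_N(1).
\end{equation}
The first lemma says that a cloud acts as one point at its site, with its squared radius added to all squared distances. Define
\[
d_j(C)=\rho_C^2+\|\btheta_j-\bz_C\|^2,\qquad u_j(C)=\frac{d_j(C)^{-q}}{\sum_hd_h(C)^{-q}},\qquad a_j(C)=\mu_C\,u_j(C)^{1+1/q}.
\]
We call $a_j(C)$ the weight of $C$ on $\btheta_j$. The inequalities \eqref{basic} apply to these distances as well.

\begin{lem}\label{lem:cloud}
Fix $F$, $Q$ and $\delta_0>0$. The following hold uniformly over $F$-bounded $\bTheta$ and $q\in[1,Q]$.
\begin{enumerate}
\item[(a)] For each cloud, $\sum_{\bx\in C}m_{\bx}d_{\min}(\bx)=\mu_C\min_jd_j(C)+o_N(1)$.
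\item[(b)] If $\bz$ is a hub and $\btheta_j$ is at distance at least $\delta_0$ from all other hubs, then for some $\alpha\in[0,1]$,
\begin{equation}\label{ideal}
\btheta_j^+-\bz=\alpha\,\frac{\sum_Ca_j(C)(\bz_C-\bz)}{\sum_Ca_j(C)}+o_N(1).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
The centroids have bounded norm. By Bessel's inequality, all but $O(\sqrt N)$ cloud points satisfy $|\langle\btheta_h,\be_{\bx}\rangle|\le N^{-1/4}$ for every $h$. The exceptions have mass $o_N(1)$. For the others, $d_h(\bx)=d_h(C)-2\rho_C\langle\btheta_h,\be_{\bx}\rangle=d_h(C)+o_N(1)$. This proves (a). Since $d_h(C)\ge\rho_C^2$ and $q\le Q$, it also gives $\sum_{\bx\in C}m_{\bx}w_j(\bx)=a_j(C)+o_N(1)$. By orthogonality, $\sum_{\bx\in C}m_{\bx}w_j(\bx)\be_{\bx}$ has norm $O(N^{-1/2})$.

By \eqref{basic} and \eqref{hub}, a hub $\bz'\ne\bz$ has $m_{\bz'}w_j(\bz')\le m_{\bz'}d_{\min}(\bz')^2/\delta_0^4=o_N(1)$. The hub $\bz$ contributes only to the denominator of $\btheta_j^+-\bz$, which accounts for $\alpha$. Finally, $\sum_Ca_j(C)$ is bounded below independently of $N$, and (b) follows.
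\end{proof}

The second lemma confines centroids for all large powers. It needs no control on their number or relative positions, and it applies even to centroids whose clusters are empty. Let $\bz$ be a hub that carries clouds, the widest of which has radius $\rho$ and mass $\mu$. Let $\Delta$ be the distance from $\bz$ to the nearest other site. We call $\bz$ \emph{screened} if $\Delta\ge4\rho$ and every point $\bx$ of a cloud at another site is at distance less than $(\|\bx-\bz\|-2\rho)/5$ from some hub. This property does not depend on $N$.

\begin{lem}\label{lem:trap}
Let $\bz$ be screened and let $N$ be large. For every $F$-bounded $\bTheta$ and every $q\ge1$ such that
\begin{equation}\label{trapcond}
(25/18)^q\ge\frac{144k^2F}{\mu\rho\Delta},
\end{equation}
the inequality $\|\btheta_j-\bz\|\le2\rho$ implies $\|\btheta_j^+-\bz\|\le2\rho$.
\end{lem}
\begin{proof}
The open balls of radius $\rho/\sqrt2$ about the points of the widest cloud are disjoint. So all but $k$ of these points have $d_{\min}\ge\rho^2/2$, while $d_j\le9\rho^2$. They have total mass at least $\mu/2$, and \eqref{basic} gives
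\[
\sum_{\bx}m_{\bx}w_j(\bx)\ge\frac\mu2\Big(\frac{18^{-q}}k\Big)^{1+1/q}\ge\frac{\mu\,18^{-q}}{36k^2}.
\]
Now let $\bx$ be a hub or a cloud point belonging to another site. Then $\|\bx-\btheta_j\|\ge\|\bx-\bz\|/2\ge\Delta/2$. Screening and \eqref{hub} give $d_{\min}(\bx)\le d_j(\bx)/25$. Therefore
\[
m_{\bx}w_j(\bx)\|\bx-\bz\|\le25^{-q}\,m_{\bx}d_{\min}(\bx)\,\frac{\|\bx-\bz\|}{d_j(\bx)}\le\frac{4\cdot25^{-q}}{\Delta}\,m_{\bx}d_{\min}(\bx),
\]
and these terms sum to at most $4F\,25^{-q}/\Delta$. All remaining points are within $\rho$ of $\bz$. Hence $\|\btheta_j^+-\bz\|\le\rho+144k^2F(18/25)^q/(\mu\Delta)\le2\rho$.
\end{proof}

\subsection{Realization by the Gaussian kernel}
We describe our datasets directly in $\Hi$, which covers the linear kernel and hence ordinary power $k$-means. Each of them is affinely independent. The iteration, the seeding rule and all ratios of losses are invariant under similarities. The next lemma therefore transfers every result to the Gaussian kernel.

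\begin{lem}\label{lem:gauss}
Let $\by_0,\dots,\by_p\in\Hi$ be affinely independent, and let $\phi$ be the feature map of $\exp\{-\|\bx-\bx'\|^2/(2\sigma^2)\}$ for a given $\sigma>0$. There are $\bx_0,\dots,\bx_p\in\mathbb R^p$ and $\tau>0$ with $\|\phi(\bx_a)-\phi(\bx_b)\|^2=2\tau\|\by_a-\by_b\|^2$ for all $a,b$.
\end{lem}
\begin{proof}
Put $\delta_{ab}=-\tau^{-1}\ln(1-\tau\|\by_a-\by_b\|^2)$. As $\tau\to0$, the matrix with entries $(\delta_{0a}+\delta_{0b}-\delta_{ab})/2$, $1\le a,b\le p$, tends to the Gram matrix of the vectors $\by_a-\by_0$. It is thus positive definite for small $\tau$, so there are points with $\|\bx_a-\bx_b\|^2=2\sigma^2\tau\delta_{ab}$. Their kernel values are $1-\tau\|\by_a-\by_b\|^2$.
\end{proof}

\section{Theoretical limits}\label{sec:theory}
The rationale for annealing is that the first objective is easy to minimize and that its minimizer can then be tracked. Our first result grants the algorithm this minimizer and finds the exact approximation ratio that results. Its short proof is in the appendix.

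\begin{thm}\label{thm:smooth}
For all $k\ge2$, $s_0\le-1$ and $\tau>0$, there is a dataset with $k+1$ distinct points on which
\[
\Lo(\bTheta^{(t)})\ge(1-\tau)\,k^{1/|s_0|}\,\OPT
\]
for every global minimizer $\bTheta^{(0)}$ of $f_{s_0}$, every schedule starting at $s_0$, and every $t\ge0$.
\end{thm}

In that example the initial centroids are already poor. In the next one they are the best possible, and a single iteration at $s_0$ does damage that no later schedule repairs.

\begin{thm}\label{thm:opt}
For all $k\ge2$ and $s_0\le-1$, there is a dataset on which $f_{-\infty}$ has a unique minimizer, and the iterates started from it satisfy
\[
\Lo(\bTheta^{(t)})\ge\frac{k^{1/|s_0|}}{3000}\,\OPT
\]
for every schedule starting at $s_0$ and every $t\ge1$.
\end{thm}
\begin{proof}
Write $q=q_0$ and $R=k^{1/q}$. Since $\Lo\ge\OPT$, we may assume $R>3000$. Set
\[
J=k-3,\qquad\rho^2=\frac4{J^{1/q}-1}\le\frac{4.1}R,\qquad r^2=\frac1R,\qquad\epsilon=(10080k^2)^{-2}.
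\]
Let $\bv,\bv',\be_1,\dots,\be_J$ be orthonormal, and place hubs at $-\bv$, $\bzero$ and $\bv+\bv'/6$. Put a cloud $A$ of radius $\rho$ and mass $\mu_A$ at $-\bv$, and a cloud of radius $\epsilon$ and mass $\epsilon^{-3/2}$ at $\bzero$. For $i\le J$, put a cloud $B_i$ of radius $r$ and mass $1/J$ at $\bv+\delta\be_i$. This gives exactly $k$ sites.

To choose $\mu_A$ and $\delta$, place one centroid at each site, let $\btheta_j$ be one of those near $\bv$, and first take $\delta=0$. Then $J$ centroids coincide, so the common value $u_B$ of the $u_j(B_i)$ is at most $1/J$. Each of the three hub centroids has $d_h(A)^{-q}\le\rho^{-2q}=J(4+\rho^2)^{-q}=Jd_j(A)^{-q}$, so $u_A=u_j(A)\ge1/(4J)$. Choose
\[
\mu_A=(u_B/u_A)^{1+1/q}\le16 .
\]
The pulls toward $\bv$ and $-\bv$ now cancel, that is, $\sum_Ca_j(C)\bz_C=\bzero$. By continuity we can fix $\delta\in(0,0.01)$ such that, for all $J$ centroids near $\bv$, the fraction in \eqref{ideal} with $\bz=\bzero$ has norm at most $\epsilon$.

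Centroids at the sites have loss $\sum_C\cost(C)+o_N(1)\le70/R$. By \eqref{hub} and Lemma~\ref{lem:cloud}(a), any minimizer therefore has one centroid within $o_N(1)$ of each site. Every data point is then strictly closest to the centroid of its own site. The optimal partition is thus unique, and so are its means $\bTheta^{(0)}$. By \eqref{upper}, all iterates are $70$-bounded.

The hub $\bzero$ is screened, with $\Delta=1$: points of $A$ are within $0.04$ of $-\bv$, and points of $B_i$ are within $0.17$ of $\bv+\bv'/6$. Our choice of $\epsilon$ makes the right side of \eqref{trapcond} equal to $1$, so Lemma~\ref{lem:trap} applies at every power. By Lemma~\ref{lem:cloud}(b), the first iteration moves the $J$ centroids near $\bv$ into the ball of radius $2\epsilon$ about $\bzero$. They stay there forever, as does the centroid that started there. By \eqref{hub}, the last two centroids remain within $o_N(1)$ of the other two hubs.

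For $t\ge1$, all the clouds $B_i$ therefore share a cluster with the hub $\bv+\bv'/6$. They have total mass $1+o_N(1)$ and differ from this hub by $1/6$ in the direction $\bv'$. Hence $\Lo(\bTheta^{(t)})\ge1/36-o_N(1)$, and $36\cdot70<3000$.
\end{proof}

With \eqref{upper}, this shows that the worst-case growth of the loss is $\Theta(k^{1/|s_0|})$, uniformly in $k$ and in the schedule. It is bounded exactly when $|s_0|=\Omega(\log k)$.

The example also has a statistical form. \citet{paul2020} prove consistency for a compactly supported distribution $P$ and a continuous feature map, provided that the population loss $\Psi(\bTheta)=\int\min_j\|\phi(\bx)-\btheta_j\|^2dP$ has an identifiable minimizer. A finitely supported $P$ with a unique minimizer meets these conditions under the Gaussian kernel.

\begin{cor}
For all $k\ge2$ and $s_0\le-1$, and any Gaussian kernel, there is a finitely supported $P$ whose population loss has a unique minimizer $\bTheta^\ast$, and for which the following holds. Run KPK on $n$ independent draws from $P$, starting at the global minimizer of the empirical $k$-means loss. Almost surely, for all large $n$, all schedules starting at $s_0$ and all $t\ge1$, we have $\Psi(\bTheta^{(t)})\ge k^{1/|s_0|}\Psi(\bTheta^\ast)/3000$.
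\end{cor}
\begin{proof}
Again assume $k^{1/|s_0|}>3000$. Normalize the masses above and apply Lemma~\ref{lem:gauss}. Almost surely, the empirical frequencies are eventually within a factor $1\pm1/N$ of the probabilities, so the preceding proof applies to the sample. It places every centroid at distance at least $1/6-o_N(1)$ from every point of every $B_i$.
\end{proof}

\section{Performance under \textit{k}-means++ seeding}\label{sec:seeding}
We first note that no schedule improves the order of the $k$-means++ guarantee. The proof is in the appendix.

\begin{thm}\label{thm:log}
For every $k\ge2$ there is a dataset on which, with probability at least $1/2$ over the $k$-means++ seeds, $\Lo(\bTheta^{(t)})\ge(\ln k)\,\OPT$ for every schedule and every $t\ge0$.
\end{thm}

Our main theorem says that annealing can make the guarantee far worse. The dataset of Theorem~\ref{thm:opt} does not show this, because $k$-means++ gives the cloud $A$ many seeds, and $A$ is then no longer overpriced. We must divide $A$ among $\Theta(k)$ distant pieces with few seeds each. Two difficulties follow. The centroids pulled out of $B$ now land with a random error of about $k^{-1/2}$, too large for a cheap trap, so we focus them with two smaller copies of the same structure. Also, the surplus seeds in each piece must be prevented from moving to $B$ later, so each piece gets a trap of its own.

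\paragraph{The dataset}
Fix $q_0\ge1$ and let $k$ be large. In this section the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q_0$. Since $N$ is chosen after $k$, we absorb $o_N(1)$ terms into these estimates. Put
\begin{gather*}
\lambda=\ln k,\qquad K=\lfloor k/6\rfloor,\qquad\kappa=k^{-1/(2q_0)},\qquad\Phi=\lambda^2\kappa^2,\qquad\epsilon=\lambda^5\kappa^2,\qquad\beta=\lambda^{-8},\\
D_0=1,\qquad D_1=k^{-0.49},\qquad D_2=k^{-0.67},\qquad\epsilon_\ast=k^{-1.01}.
\end{gather*}
Let $\bv$, $\bv'$ and $\be_{l,i}$, for $0\le l\le2$ and $1\le i\le K$, be orthonormal. The dataset has three parts.
\begin{itemize}
\item There are $3K$ \emph{arms}. Arm $(l,i)$, of \emph{level} $l$, has a hub $\bz_{l,i}$, where $\bz_{0,i}=\be_{0,i}-\beta\bv$ and $\bz_{l,i}=D_l\be_{l,i}$ for $l=1,2$. This hub carries an \emph{outer} cloud of radius $\kappa D_l$ and an \emph{inner} cloud of radius $\epsilon D_l$, each of cost $\kappa^2/K$.
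\item A hub at $\bzero$ carries the \emph{central} cloud, of radius $\epsilon_\ast$ and cost $\Phi$.
\item A cloud $B$ of mass $\mu_B$ and radius $r$, with $2\mu_Br^2=\Phi$, sits at $\bv$ without a hub. A hub without clouds sits at $\bv+\bv'/10$.
\end{itemize}
Only $\mu_B$ is still free. We tune it so that the pull of $B$ on its own seeds balances that of level $0$.

\begin{lem}\label{lem:seeds}
One can choose $\mu_B\asymp\beta$ so that the following hold with probability at least $1-k^{-\ln\ln k}$.
\begin{enumerate}
\item[(a)] Every hub is a seed, every arm contains at most $3\lambda$ seeds, and $B$ contains a seed.
\item[(b)] Let $\btheta_j$ be a seed in $B$, and let $G$ be the sum of $a_j(C)$ over the outer clouds of level $0$, at $q=q_0$. Then $G\asymp k^{-1-1/q_0}$ and $|a_j(B)-\beta G|\lesssim k^{-0.495}G$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider any $\mu_B\asymp\beta$, so that $r^2\asymp\lambda^{10}\kappa^2$. With probability $1-o_N(1)$, the first $3K+2$ seeds are the hubs. Label each of the other $k'=k-3K-2$ seeds by its cloud. In a cloud with a hub, every point is closer to that hub than to any other data point. The sampling weight of the cloud therefore stays at $\cost(C)+o_N(1)$. The sampling weight of $B$ is at least $\mu_B/100-o_N(1)$ until it receives a seed, and is $2\mu_Br^2+o_N(1)=\Phi+o_N(1)$ afterwards.

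The first $\lceil\lambda\rceil$ labels all miss $B$ with probability at most $O(\Phi/\beta)^\lambda=e^{-\Omega(\lambda^2)}$. Up to this probability and $o_N(1)$, we can thus couple the labels with independent ones so that they agree after position $\lceil\lambda\rceil$. An independent label equals $B$ with probability $p=\Phi/(2\Phi+6\kappa^2)$, and lies in a given arm with probability at most $1/(K\lambda^2)$. Its law does not depend on $\mu_B$. The chance that some arm gets $\lambda$ or more of these labels is at most $k(7/\lambda^2)^\lambda$. By Hoeffding's inequality, the number $J$ of seeds in $B$ is $k'p+O(k^{0.505})$, apart from a further event of probability $e^{-\Omega(k^{0.01})}$. This gives (a).

For (b), let $C_i$ be the outer cloud of arm $(0,i)$, which has mass $1/K$. Let $S_i=\sum_hd_h(C_i)^{-q_0}$, summed over all seeds. A seed in $B$ has $d_j(C_i)=d:=\kappa^2+r^2+1+(1+\beta)^2\in[1,5]$. Hence
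\[
G=k^{-1-1/q_0}\,Y,\qquad Y=\frac1K\sum_{i=1}^K\Big(\frac{k\,d^{-q_0}}{S_i}\Big)^{1+1/q_0},
\]
and $Y$ is a function of the labels. The hub $\bz_{0,i}$ contributes $\kappa^{-2q_0}=k$ to $S_i$. Any other seed in that arm contributes at most $k$, and a seed elsewhere at most $1$. So $S_i\ge k$, and the average of the $S_i$ is at most $8k$. Using Jensen's inequality for the lower bound, we get $c_0\le Y\le1$ with $c_0=(5^{-q_0}/8)^2$.

Changing one label changes at most two terms of the sum by at most $1$, and every other term by $O(1/k)$. It therefore changes $Y$ by $O(1/k)$. Let $\bar Y$ be the mean of $Y$ under independent labels. The bounded differences inequality \citep{mcdiarmid1989} and the coupling give $Y=\bar Y+O(k^{-0.495})$, again apart from probability $e^{-\Omega(k^{0.01})}$.

The mean $\bar Y$ depends continuously on $\mu_B$, through $r$, and $1/5\le k'p/k\le1$. By the intermediate value theorem, some $\mu_B\in[c_0\beta/25,\beta]$ solves
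\[
\mu_B=\beta\,(k'p/k)^{1+1/q_0}\,\bar Y.
\]
Fix this value. The $J$ seeds in $B$ have $d_h(B)=2r^2$, and all others have $d_h(B)\ge1/100$. So $1/u_j(B)=J+O(kr^{2q_0})=k'p\,(1+O(k^{-0.495}))$. It follows that $a_j(B)=\beta k^{-1-1/q_0}\bar Y(1+O(k^{-0.495}))$, which proves (b). For large $N$, the failure probabilities sum to $o(k^{-\ln\ln k})$.
\end{proof}

Fix seeds as in Lemma~\ref{lem:seeds}. Their loss is $2\Phi+6\kappa^2+o_N(1)\le3\Phi$, so all iterates are $F$-bounded with $F=3k\Phi$. We name each centroid after the place where it was seeded: there are arm centroids, central centroids, $B$-centroids, and one centroid seeded at $\bv+\bv'/10$.

\begin{lem}\label{lem:path}
Fix $Q\ge1.15q_0$, possibly depending on $k$, and let $N$ be large. Suppose that $q_2\le1.15q_0$. Then for every $t\ge1$ with $q_{t-1}\le Q$, the configuration $\bTheta^{(t)}$ has the following properties.
\begin{enumerate}
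\item[(a)] Each centroid of arm $(l,i)$ is within $\epsilon D_l/\sqrt\lambda$ of $\bz_{l,i}$.
\item[(b)] Each central centroid has norm at most $\epsilon_\ast/\sqrt\lambda$.
\item[(c)] Each $B$-centroid has norm at most $D_t/2$ if $t\in\{1,2\}$, and at most $\epsilon_\ast/\sqrt\lambda$ if $t\ge3$. Its coordinate along every $\be_{l,i}$ is at most $D_l/2$ in absolute value.
\end{enumerate}
\end{lem}
\begin{proof}
We pass from time $t$ to time $t+1$, with $q=q_t\le Q$. At $t=0$ we use instead that the centroids of arm $(l,i)$ are within $\kappa D_l$ of its hub, the central centroids have norm at most $\epsilon_\ast$, and the $B$-centroids lie in $B$. In either case \eqref{hub} forces the last centroid to be within $o_N(1)$ of $\bv+\bv'/10$. Also, every centroid not belonging to arm $(l,i)$ is at distance at least $D_l/2$ from $\bz_{l,i}$. We may therefore apply \eqref{ideal} with $\bz=\bz_{l,i}$ to the centroids of that arm, and with $\bz=\bzero$ to the central and $B$-centroids. No implied constant below depends on $q$ or $Q$. Put
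\[
\gamma=e^{-2q/\lambda}/k,\qquad\omega=\gamma\,k^{-1/q}.
\]

\emph{Step 1: bounds on the weights.} We claim that $u_j(C)\lesssim\gamma$ in each of three cases:
\begin{enumerate}
\item[(i)] $C$ lies in an arm to which $\btheta_j$ does not belong;
\item[(ii)] $C$ is the central cloud and $\btheta_j$ is an arm centroid;
\item[(iii)] $C=B$, and $\btheta_j$ is an arm centroid, a central centroid, or a $B$-centroid at a time $t\ge1$.
\end{enumerate}
In case (i), with $C$ at level $l$, we have $\min_hd_h(C)\le2\kappa^2D_l^2$ and $d_j(C)\ge D_l^2/4$. So $u_j(C)\le(8\kappa^2)^q=8^{q_0}k^{-1}(8\kappa^2)^{q-q_0}\lesssim\gamma$.

In case (ii), $\|\btheta_j-\bz_C\|\ge(1-\kappa)D_2$, and in case (iii), $\|\btheta_j-\bz_C\|\ge1-\max\{\kappa,D_1\}$. In both cases, the $K$ centroids at the hubs of level $2$ have $d_h(C)\le(1+1/\lambda)d_j(C)$. Moreover the centroid at $\bzero$, respectively at $\bv+\bv'/10$, has $d_h(C)\le d_j(C)/25$. Thus $u_j(C)\le\min\{e^{q/\lambda}/K,\,25^{-q}\}$. The first term is $O(\gamma)$ for $q\le\lambda$, and the second is at most $e^{-3q}\le\gamma$ for $q\ge\lambda$. This proves the claim.

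By \eqref{basic} and \eqref{hub}, the claim yields
\begin{equation}\label{foreign}
a_j(C)\lesssim\frac{\gamma\,\cost(C)}{\|\btheta_j-\bz_C\|^2}\quad\text{in cases (i) and (ii)},\qquad a_j(B)\lesssim\beta\omega\quad\text{in case (iii)}.
\end{equation}
For lower bounds we use that a cloud $C$ in an arm of level $l$ satisfies
\begin{equation}\label{denom}
\sum_hd_h(C)^{-q}\le3\lambda\rho_C^{-2q}+k(D_l/2)^{-2q}\le\rho_C^{-2q}\big(3\lambda+k(4\kappa^2)^q\big)\lesssim\lambda\rho_C^{-2q}.
\end{equation}

\emph{Step 2: arm centroids.} Let $\btheta_j$ belong to arm $(l,i)$, and put $\bz=\bz_{l,i}$. For a cloud at another site, $\|\btheta_j-\bz_C\|\ge\|\bz_C-\bz\|/2\ge D_l/2$. The costs of the clouds sum to $O(\Phi)$. By \eqref{foreign}, the numerator in \eqref{ideal} has norm $O(\gamma\Phi/D_l+\beta\omega)$.

For the denominator, let $C$ be the outer cloud of the arm if $t=0$, and the inner cloud if $t\ge1$. In the first case $d_j(C)\le2\rho_C^2$ and $q=q_0$. In the second, $d_j(C)\le(1+1/\lambda)\rho_C^2$. Either way \eqref{denom} gives $u_j(C)\gtrsim e^{-q/\lambda}/\lambda$. As $\mu_C=\kappa^2/(K\rho_C^2)$, we get $a_j(C)\gtrsim\gamma\kappa^2/(\lambda^2\rho_C^2)$, and so
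\[
\|\btheta_j^+-\bz\|\lesssim\frac{\lambda^2\rho_C^2}{\kappa^2}\Big(\frac{\lambda^2\kappa^2}{D_l}+\beta k^{-1/q}\Big).
\]
For $t=0$ we have $\rho_C=\kappa D_l$ and $k^{-1/q}=\kappa^2$, and the right side is $O(\lambda^4\kappa^2D_l)$. For $t\ge1$ we have $\rho_C=\epsilon D_l$, and it is at most $\epsilon D_l(\lambda^4\epsilon+\lambda^7\beta)$. Both quantities are $O(\epsilon D_l/\lambda)$, which proves (a).

\emph{Step 3: the $B$-centroids leave $B$.} For a central or $B$-centroid $\btheta_j$, let $A_{l,i}$ be the total weight on $\btheta_j$ of the two clouds of arm $(l,i)$. The numerator in \eqref{ideal} is
\begin{equation}\label{numer}
\Big(a_j(B)-\beta\sum_iA_{0,i}\Big)\bv+\sum_{l,i}A_{l,i}D_l\,\be_{l,i},\qquad\text{where}\quad A_{l,i}\lesssim\frac{\omega}{k\,\|\btheta_j-\bz_{l,i}\|^2}
\end{equation}
by \eqref{foreign} and $\kappa^2\le k^{-1/q}$.

Let $t=0$ and let $\btheta_j$ be a $B$-centroid. The denominator in \eqref{ideal} is at least $G\asymp\omega$. All arm hubs are at distance at least $1$ from $\btheta_j$. So the coordinate of $\btheta_j^+$ along $\be_{l,i}$ is $O(D_l/k)$, and these coordinates together have norm $O(k^{-1/2})$. By \eqref{basic}, the inner clouds of level $0$ have total weight $O(\kappa^2\epsilon^{2q_0})=O(G\lambda^{10q_0}/k)$. Lemma~\ref{lem:seeds}(b) now shows that the coordinate of $\btheta_j^+$ along $\bv$ is $O(k^{-0.495})$. This proves (c) at time $1$.

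\emph{Step 4: focusing and capture.} Let $\btheta_j$ be a central centroid, or a $B$-centroid at a time $t\ge1$. Write the denominator in \eqref{ideal} as $V\omega$. By \eqref{foreign} and \eqref{numer}, the component of the numerator along $\bv$ is $O(\omega)$. The rest has squared norm
\[
\sum_{l,i}A_{l,i}^2D_l^2\lesssim\frac\omega k\sum_{l,i}A_{l,i}\le\frac{V\omega^2}k.
\]
Consequently
\begin{equation}\label{focus}
\|\btheta_j^+\|\lesssim V^{-1}+(kV)^{-1/2}.
\end{equation}

Suppose first that $\btheta_j$ is a $B$-centroid and $t\in\{1,2\}$, so that $q\le1.15q_0$. The outer clouds of level $t$ have total mass $D_t^{-2}$. Each has $d_j(C)\le5D_t^2$, and hence $u_j(C)\gtrsim\kappa^{2q}/\lambda$ by \eqref{denom}. Therefore $V\gtrsim D_t^{-2}\lambda^{-2}k^{-\xi}$, where
\[
\xi=\frac{q+1}{q_0}-1-\frac1q=\Big(\frac q{q_0}-1\Big)+\frac1{q_0}\Big(1-\frac{q_0}q\Big)<0.29 .
\]
For $t=1$ we obtain $V\ge k^{0.68}$, and \eqref{focus} gives $\|\btheta_j^+\|=O(k^{-0.68})\le D_2/2$. For $t=2$ we obtain $V\ge k^{1.04}$, and $\|\btheta_j^+\|=O(k^{-1.02})\le\epsilon_\ast/\sqrt\lambda$.

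In all remaining cases, either $\|\btheta_j\|\le\epsilon_\ast/\sqrt\lambda$, or $t=0$ and $\|\btheta_j\|\le\epsilon_\ast$. By \eqref{basic}, the central cloud has $u_j(C)\gtrsim e^{-q/\lambda}/k$, so its weight is at least of order $\Phi\omega/\epsilon_\ast^2$. Since $\Phi\ge\lambda^2/k$, we get $V\gtrsim\lambda^2/(k\epsilon_\ast^2)$. Then \eqref{focus} gives $\|\btheta_j^+\|\lesssim k\epsilon_\ast^2/\lambda^2+\epsilon_\ast/\lambda\lesssim\epsilon_\ast/\lambda$. This proves (b) and the rest of (c), since from time $2$ on the norm bound implies the coordinate bound.
\end{proof}

\begin{thm}\label{thm:main}
(Annealing undoes seeding) For every $s_0\le-1$ there is $c>0$ such that, for all large $k$, some dataset has the following property. With probability at least $1-k^{-\ln\ln k}$, the $k$-means++ seeds satisfy $f_{-\infty}(\bTheta^{(0)})\le\frac43\OPT$, and yet
\[
\Lo(\bTheta^{(t)})\ge c\,\frac{k^{1/|s_0|}}{(\ln k)^{10}}\,\OPT
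\]
for every $t\ge3$ and every schedule that starts at $s_0$ and has $|s_2|\le1.15|s_0|$.
\end{thm}
\begin{proof}
Take the dataset above and the event of Lemma~\ref{lem:seeds}. By Lemma~\ref{lem:cloud}(a),
\[
\OPT\ge\sum_C\cost(C)-o_N(1)=\tfrac32\Phi+6\kappa^2-o_N(1).
\]
The seeds have loss $2\Phi+6\kappa^2+o_N(1)$. This gives the first assertion, and also $\OPT\le3\Phi$.

Let $\bz$ be an arm hub or $\bzero$, and let $\rho$ be the radius of its widest cloud. We check that $\bz$ is screened. Clearly $\Delta\ge4\rho$, so a point $\bx$ of a cloud at another site has $\|\bx-\bz\|-2\rho\ge\|\bx-\bz\|/2$. If $\bx$ is in an arm of level $l$, then $\|\bx-\bz\|\ge D_l$ and $\bx$ is within $\kappa D_l$ of its hub. If $\bx$ is central, then $\|\bx-\bz\|\ge D_2$ and $\bx$ is within $\epsilon_\ast$ of its hub. If $\bx\in B$, then $\|\bx-\bz\|-2\rho\ge1-2\kappa$ and $\bx$ is within $0.11$ of $\bv+\bv'/10$. Screening holds in each case.

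Choose $Q\ge1.15q_0$, independently of $N$ and of the schedule, so that \eqref{trapcond} holds at all these hubs whenever $q\ge Q$. Then take $N$ large. From time $3$ on, each of the $k-1$ arm, central and $B$-centroids lies within $2\rho$ of one of these hubs. Indeed, Lemma~\ref{lem:path} shows this as long as the powers used satisfy $q\le Q$, and Lemma~\ref{lem:trap} preserves it afterwards. All these centroids have coordinate at most $2\kappa$ along $\bv$.

By \eqref{hub}, the last centroid is within $o_N(1)$ of the hub $\bv+\bv'/10$. So all of $B$ shares a cluster with that hub, and $\Lo(\bTheta^{(t)})\ge\mu_B/100-o_N(1)\gtrsim\beta$. Finally, $\beta/\Phi=k^{1/q_0}/\lambda^{10}$.
\end{proof}

The condition on the schedule covers the setting of \citet{paul2020}, as well as every rule $s_{t+1}=\eta s_t$ with $1\le\eta\le1.07$. The failure probability decays faster than any power of $k$. With high probability, even the best of polynomially many restarts is therefore poor, while Lloyd's algorithm from any of the same seeds returns a $4/3$-approximation.

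\section{Discussion}\label{sec:discussion}
The worst-case behavior of power-mean annealing is governed by its initial power. The factor $k^{1/|s_0|}$ that separates the first objective from the $k$-means loss can be lost within three iterations, and slower annealing does not recover it. Two safeguards follow from \eqref{upper} and the definition of $\Lo$. Starting at $s_0=-\ln k$ preserves any seeding guarantee up to a factor $e$, and returning the best partition seen preserves it exactly. By Theorem~\ref{thm:log}, neither improves the order of the guarantee.

These are worst-case results, and they do not contradict the gains reported on benchmark data. Our datasets have high dimension and very unequal multiplicities, and Theorems~\ref{thm:opt} and~\ref{thm:main} are informative only for large $k$. Lemma~\ref{lem:gauss} treats a bandwidth fixed in advance, rather than one computed from the data.

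Two questions about $k$-means++ are left open. A polylogarithmic gap separates Theorem~\ref{thm:main} from the upper bound, and we do not know whether the losses $\log k$ and $k^{1/|s_0|}$ can occur on the same dataset. We also do not know whether the condition on $s_2$ can be removed. It is used only to focus the displaced centroids, a step that Theorem~\ref{thm:opt} does not need.

\clearpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}
\section{Proofs from Sections 3 and 4}
Both proofs rest on the fact that heavy points keep their centroids at every power.

\begin{lem}\label{lem:pin}
Let $\bz_1,\dots,\bz_p$, with $p\le k$, be data points of mass $H$ at mutual distances at least $g$, where $Hg\ge16k^4$. Suppose that the other data points have total mass at most $k$ and lie within distance $2$ of each $\bz_i$. If each $\bz_i$ has a centroid within $g/(4k)$, then the same is true after an iteration with any $q\ge1$.
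\end{lem}
\begin{proof}
Let $\btheta_j$ be a nearest centroid to $\bz_i$. Then $u_j(\bz_i)\ge1/k$, so the denominator of $\btheta_j^+$ in \eqref{update} is at least $H/k^2$. For $l\ne i$, put $R=\|\bz_l-\bz_i\|\ge g$. Since $\|\bz_l-\btheta_j\|\ge R/2$, \eqref{basic} gives $Hw_j(\bz_l)R\le HR\,(g/(2kR))^4\le Hg/(16k^4)$. Hence
\[
\|\btheta_j^+-\bz_i\|\le\frac{k^2}H\Big(\frac{Hg}{16k^3}+2k\Big)\le\frac g{16k}+\frac g{8k}\le\frac g{4k}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:smooth}}
\begin{proof}
Write $q=q_0$ and let $\be_1,\dots,\be_k$ be orthonormal. Give the point $\be_1$ mass $1$. Give an integer mass $H$ to each of $\bz_1=\bzero$, $\bz_2=g\be_2$ and $\bz_i=\sqrt g\,\be_i$ for $3\le i\le k$, where $Hg^2/2=(1+\tau)k^{-1/q}$. Merging $\bz_1$ with $\bz_2$ shows that $\OPT\le(1+\tau)k^{-1/q}$. We let $H\to\infty$, so that $g\to0$ and $Hg\to\infty$.

Centroids at the $\bz_i$ give $f_{s_0}=1+o(1)$. A minimizer of $f_{s_0}$ thus has $f_{-\infty}\le1+o(1)$, and so has a centroid within $O(g)$ of each $\bz_i$. Select $k-1$ distinct centroids within $O(g)$ of $\bz_1,\bz_3,\dots,\bz_k$. Let $\btheta_1$ be the first of these, and let $\btheta_2$ be the centroid not selected.

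Suppose that $\|\btheta_2\|/g\to\infty$ along a sequence of minimizers. Then the power means at $\bz_1$ and $\bz_2$ equal $(1-o(1))k^{1/q}$ times their squared distances to $\btheta_1$. These two points contribute at least $(1-o(1))k^{1/q}Hg^2/2=1+\tau-o(1)$ to $f_{s_0}$, a contradiction.

So all centroids tend to $\bzero$, and $\be_1$ alone contributes $1-o(1)$. The points $\bz_i$ then contribute $o(1)$, which means that each has a centroid within $o(g)$. By Lemma~\ref{lem:pin}, each $\bz_i$ has its own centroid within $g/(4k)$ at all times. The point $\be_1$ therefore always shares a cluster with some $\bz_i$, and $\Lo(\bTheta^{(t)})\ge H/(H+1)$. The claim follows because $1/(1+\tau)>1-\tau$.
\end{proof}

\subsection{Theorem \ref{thm:log}}
\begin{proof}
We use a heavy pair and $k-1$ singletons, a type of instance that appears in the lower bounds of \citet{kaplan2026}. Let $\be_0,\dots,\be_{k-1}$ be orthonormal. Give mass $1$ to each of $\be_1,\dots,\be_{k-1}$, and an integer mass $H$ to each of $\bzero$ and $g\be_0$, where $Hg^2=b:=1/\ln k$. Then $\OPT\le b/2$.

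As $H\to\infty$, the first seed lies in the pair with probability tending to $1$. The other point of the pair then has sampling weight $b$, and each unseeded singleton has weight $1+o(1)$. The probability that this other point is never seeded therefore tends to
\[
\prod_{i=1}^{k-1}\frac i{i+b}\le\Big(1+b\sum_{i=1}^{k-1}\frac1i\Big)^{-1}<\frac12 .
\]
If both points of the pair are seeded, Lemma~\ref{lem:pin} keeps them in different clusters at all times. Since there are $k+1$ points, some cluster contains two points of mass at least $1$ at distance at least $1$. Hence $\Lo(\bTheta^{(t)})\ge1/2\ge(\ln k)\,\OPT$.
\end{proof}

\end{document}
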